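# Learning Network Topology from Finitely Many Timestamp-Free Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to recover the topology of $n$ sensors from the order in which $N$ indistinguishable agents trigger them. Marinakis, Giguère and Dudek showed that the smallest consistent graph is correct, given infinitely many observations and an upper bound on $N$. We show that this rule can need a number of observations exponential in $N$, and we replace it. Suppose the agents follow the same reversible random walk on a connected undirected graph without loops, with edge transition probabilities at least $p$ and expected hitting times at most $H$. Then a polynomial-time algorithm recovers the graph with probability $1-\delta$ from $O(N^2Hp^{-4}\log n\log(n/\delta))$ observations. It is told neither $N$ nor $H$, and an adaptive adversary may choose which agent moves next. For small $p$, $H\ge50$ and $N\ge p^{-3}$, we prove a worst-case lower bound that matches up to logarithmic factors.

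**Key words:** sensor networks, topology inference, interleaved random walks, sample complexity

## 1 Introduction

This paper asks how long a sensor network must watch its environment before it can learn its own connectivity. A sensor reports that an agent has passed, but not which agent or at what time. Only the order of the reports is available.

A small example shows the difficulty. Suppose that sensors $A$ and $B$ often fire one after the other. A corridor may join them. Alternatively, two people in different wings of a building may be moving in step. Without a model of timing, proximity in the sequence is weak evidence. One fact does survive every timing: each arrival at a sensor is followed by a departure from it, with at most $N$ exceptions. Over a long window, the visit counts therefore fluctuate almost as those of a single agent would. We recover the graph from these fluctuations.

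Our starting point is Theorem 1 of Marinakis, Giguère and Dudek [1], by which the smallest graph consistent with the data is the true one. It assumes infinitely many observations, unbounded transit times and a known bound $N'\ge N$, and its algorithm searches through all trajectories. For connected undirected graphs without loops, we prove three results.

1. The smallest graph becomes correct in finite time without any assumption on transit times. However, this can take $e^{\Omega(N)}$ observations, even with six sensors (Theorem 1).
2. If all agents follow the same reversible walk, a polynomial-time algorithm needs only $N^2H/p^4$ observations, up to logarithms, and no bound on $N$. Here $p$ bounds the edge transition probabilities from below, and $H$ bounds the expected hitting times from above (Theorem 2).
3. For small $p$, $H\ge50$ and $N\ge p^{-3}$, no algorithm improves this rate by more than logarithmic factors in the worst case over walks and schedules (Theorem 3).

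A common reversible walk is a more specific assumption than the random motion of [1]. It includes the ordinary random walk on an undirected graph.

## 2 Background

Makris, Ellis and Black [2] linked cameras through peaks in the distribution of transit times. Marinakis and Dudek [3] used a delay model to sample plausible trajectories. The timestamp-free problem was posed in [1], which also proposed two heuristics without recovery guarantees. One of them thresholds a tally of the pairs that share a window. We threshold inverses of submatrices of a similar tally.

Batu, Guha and Kannan [4], and later Seroussi, Szpankowski and Weinberger [5], inferred Markov sources from an interleaved stream. Both assume a probabilistic model for the choice of the next source, and their results mainly concern sources with disjoint alphabets. Our agents share all of their states.

Count data have also been studied. Bernstein and Sheldon [6] estimated a chain from noisy population counts, with all individuals stepping in synchrony. Rabbat, Figueiredo and Nowak [7] inferred networks from shuffled paths, each observed separately. Pemmasani [8] examined what the occupation law of a single chain determines.

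We borrow several ideas. The martingale decomposition of Section 4.2 is the classical one for a single chain [9]. The link between occupation times and the Gaussian free field is also well known [10]. Kelner, Koehler, Meka and Moitra [11] and Wang, Roy and Uhler [12] learned attractive Gaussian models by exploiting monotonicity and positivity on subsets of the variables. Our elimination procedure rests on the same structure. The lower bound uses a central limit theorem of Zhai [13].

The multi-agent estimators in [4–6] depend on a model of who moves when. To our knowledge, no finite sample bound was previously known for the problem of [1] under an arbitrary schedule.

## 3 Problem Definition

The true graph $G_c$ has a known vertex set $V$ of size $n\ge2$. There are $N$ agents with arbitrary initial positions. At step $t$, one agent leaves its vertex $u_t$ and arrives at a neighbour $o_t$. The goal is to find $G_c$ from $o_1,\dots,o_T$. We make the following assumptions.

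1. $G_c$ is connected, undirected and has no loops.
2. A *schedule* chooses the agent to move. It may use the graph, the whole past and private randomness. We write $\mathcal F_{t-1}$ for the history up to and including the choice made for step $t$.
3. The edges have unknown positive weights, and $\Pr(o_t=v\mid\mathcal F_{t-1})=P(u_t,v)$, where $P(u,\cdot)$ is proportional to the weights of the edges at $u$.

Thus $P$ is reversible, with a stationary law $\pi$. Let $p>0$ be a lower bound on the nonzero entries of $P$. Let $H$ be an upper bound on the expected hitting times $\mathbb E_u\tau_v$ of a single walk. For equal weights and maximum degree $d$, one may take $p=1/d$ and $H=dn^2$.

Some restriction on one-way edges is necessary. The sequence $123123\dots$ is produced by one agent on the cycle $1\to2\to3\to1$, and also by two agents alternating on the reversed cycle. The proof in [1] likewise uses two-way edges.

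Throughout, $C$ is an absolute constant that may change from line to line. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

## 4 Algorithm Formulation

### 4.1 The Smallest Graph is Correct, but Late

A directed graph without loops is *consistent* with the observations if they can be split into at most $N'$ subsequences, each a walk in that graph. Here we regard an undirected edge as two arcs. The first lemma adapts the back-and-forth argument of [1] to every schedule.

**Lemma 1** *In place of Assumption 3, suppose only that each neighbour of $u_t$ has conditional probability at least $p$. Almost surely, from some finite time on, every consistent graph contains $G_c$.*

*Proof.* Fix an edge $uv$, and cut time into stretches of $(Nn+1)(2N'+2)$ steps. Call a stretch good if every move from $\{u,v\}$ crosses this edge and every other move decreases the distance to $\{u,v\}$. Each stretch is good with conditional probability bounded away from zero, so almost surely one is good.

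At most $Nn$ observations of a good stretch lie outside $\{u,v\}$. Some $2N'+1$ consecutive ones therefore lie inside. In any explanation, one agent produces three of these, and so uses both arcs between $u$ and $v$. ∎

**Lemma 2** *Let $G_c$ be the complete graph on six vertices with equal weights, and let $N'\ge N$. Under every schedule, $G_c$ minus one edge is consistent with $o_1,\dots,o_T$ with probability at least $1-6\lceil T/N\rceil e^{-N/200}$.*

*Proof.* Continue the sequence to $\lceil T/N\rceil$ blocks of length $N$. Each symbol has conditional probability at most $1/5$ at each step. By the Azuma–Hoeffding inequality, with the stated probability no symbol fills more than a quarter of any block.

Deleting the edge $\{1,2\}$ leaves the complete multipartite graph with parts $\{1,2\},\{3\},\dots,\{6\}$. Each part fills at most half of each block. Join positions in consecutive blocks when their symbols lie in different parts. A nonempty set of positions from one block and one part has at most $N/2$ members, and at least $N/2$ neighbours in the next block. A set meeting two parts has all $N$ positions of the next block as neighbours. By Hall's theorem, consecutive blocks have perfect matchings, and these link up into $N$ walks. ∎

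Since $G_c$ is itself consistent when $N'\ge N$, the two lemmas give our first theorem.

**Theorem 1** *Let $N'\ge N$. Under the hypotheses of Lemma 1, $G_c$ is almost surely the unique smallest consistent graph from some finite time on. For the network of Lemma 2, however, it is a smallest consistent graph at time $T$ with probability at most $6\lceil T/N\rceil e^{-N/200}$, even if $N'=N$.*

We therefore turn to a different statistic. Assumptions 1–3 hold from now on.

### 4.2 Visit Counts Forget the Schedule

For functions on $V$, write
$$\pi(f)=\sum_v\pi_vf(v),\qquad \mathcal E(g)=\pi\big(g\,(I-P)g\big),\qquad \operatorname{osc}g=\max g-\min g.$$
Let $h_f$ be the solution of $(I-P)h_f=f-\pi(f)$ with $\pi(h_f)=0$. We use three standard facts [14, Chs. 2–3]:
$$1/\pi_v\le 2H,\qquad(\operatorname{osc}g)^2\le2H\,\mathcal E(g),\qquad\operatorname{osc}h_f\le H\,\pi(|f|).\tag{1}$$
The first holds because $1/\pi_v$ is a mean return time. The second is the variational characterization of commute times. The third holds because $h_f(u)$ equals $-\sum_v\pi_vf(v)\,\mathbb E_u\tau_v$ plus a constant.

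**Lemma 3** *Let $\mathcal I$ be a fixed interval of steps and let $h=h_f$. Then*
$$\sum_{t\in\mathcal I}f(o_t)=|\mathcal I|\,\pi(f)+\sum_{t\in\mathcal I}\xi_t+b,\qquad|b|\le N\operatorname{osc}h,$$
*where the $\xi_t=h(o_t)-Ph(u_t)$ are martingale differences. If $f\ge0$, then given the history before $\mathcal I$, the expectations of both $\sum_{\mathcal I}f(o_t)$ and $\sum_{\mathcal I}f(u_t)$ lie within $NH\pi(f)$ of $|\mathcal I|\pi(f)$.*

*Proof.* We have
$$f(o_t)-\pi(f)=\xi_t+Ph(u_t)-Ph(o_t),\qquad f(u_t)-\pi(f)=\xi_t+h(u_t)-h(o_t).$$
In each identity, the last two terms telescope along the path of each agent. Each agent contributes at most $\operatorname{osc}h$ in absolute value, since $\operatorname{osc}Ph\le\operatorname{osc}h$. Taking expectations and using (1) gives the last claim. ∎

The conditional variance of $\xi_t$ is $\sigma^2(u_t)$, where $\sigma^2=P(h^2)-(Ph)^2$. Expanding $f=\pi(f)+h-Ph$ gives
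$$\pi(\sigma^2)+\pi(f^2)=2\mathcal E(h)+\pi(f)^2.\tag{2}$$

Consider a window of $L$ consecutive observations, with vector of visit counts $c\in\mathbb R^V$. Its *tally* is the positive semidefinite matrix
$$W=\big(cc^\top+\operatorname{diag}c\big)/L.$$
We compare it with the symmetric positive definite matrix $Q$ defined by
$$f^\top Qf=2\mathcal E(h_f)+(L+1)\pi(f)^2.$$
The matrix $Q$ depends on neither $N$ nor the schedule. Put $\beta=N\sqrt{H/L}$.

**Lemma 4** *Suppose $\beta\le1$ and $f^\top Qf=1$. Given the history before the window,*
$$\big|\mathbb E[f^\top Wf]-1\big|\le5\beta,\qquad\mathbb E\big[(f^\top Wf)^2\big]\le C.$$

*Proof.* Since $\mathcal E(h)\le1/2$, (1) gives $\operatorname{osc}h\le\sqrt H$. By (2),
$$L\pi(f)^2+\pi(\sigma^2)+\pi(f^2)=1.\tag{3}$$
Let $M=\sum\xi_t$ over the window, and let $Y=\sqrt L\,\pi(f)+M/\sqrt L$. By Lemma 3,
$$f^\top Wf=\big(Y+b/\sqrt L\big)^2+\frac1L\sum f(o_t)^2,\qquad|b|/\sqrt L\le\beta.\tag{4}$$
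Now $\mathbb EY^2=L\pi(f)^2+L^{-1}\mathbb E\sum\sigma^2(u_t)$. Apply the last claim of Lemma 3 to $\sigma^2$ and $f^2$. With (3), it shows that the mean of $Y^2+L^{-1}\sum f(o_t)^2$ is within $NH/L\le\beta^2$ of 1. In particular $\mathbb EY^2\le2$. The total error in the mean of (4) is thus at most $2\beta^2+2\sqrt2\,\beta\le5\beta$.

For the second moment, let $\phi_t$ denote either $\xi_t^2$ or $f(o_t)^2$. By (1) and (3), $0\le\phi_t\le2H$. By Lemma 3, the conditional expectation of the sum of $\phi_t$ over any remaining part of the window is at most $L+NH\le2L$. Hence
$$\mathbb E\Big(\sum_t\phi_t\Big)^2=\mathbb E\sum_t\phi_t\Big(\phi_t+2\sum_{t'>t}\phi_{t'}\Big)\le2L(2H+4L)\le12L^2.$$
Burkholder's inequality, $\mathbb EM^4\le C\,\mathbb E(\sum\xi_t^2)^2$ [15], then gives $\mathbb EM^4\le CL^2$. Substituting in (4) completes the proof. ∎

### 4.3 Edges Appear in the Inverse

Inverting an estimate of the whole of $Q$ would cost a factor polynomial in $n$, so we work with small principal submatrices $Q_A$, where $A\subseteq V$. Let $P_A(u,v)$ be the probability that a walk from $u\in A$ makes its next visit to $A$ at $v$. For distinct $u,v\in A$, put
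$$\mu_A(u,v)=\min\{P_A(u,v),P_A(v,u)\}.$$
Three properties follow directly from the definition.

- **(a)** If $uv$ is an edge, then $\mu_A(u,v)\ge p$.
- **(b)** For fixed $v$, at most $4/p$ vertices $u$ have $\mu_A(u,v)>p/4$.
- **(c)** If $A$ contains every neighbour of $v$ and $u$ is not one of them, then $\mu_A(u,v)=0$.

We write $Q_A^{-1}$ for the inverse of $Q_A$.

**Lemma 5** *If $L\ge H$, then for distinct $u,v\in A$,*
$$\big|-2\min(\pi_u,\pi_v)\,Q_A^{-1}(u,v)-\mu_A(u,v)\big|\le4H/L,\qquad Q_A^{-1}(u,u)\le3/\pi_u.$$

*Proof.* Let $\Pi=\operatorname{diag}\pi$. The operator $\Pi^{-1}Q$ acts as $2(I-P)^{-1}$ on functions of mean zero, and as $L+1$ on constants. Therefore
$$(\Pi g)^\top Q^{-1}(\Pi g)=\tfrac12\mathcal E(g)+\frac{\pi(g)^2}{L+1}.\tag{5}$$
By the Schur complement formula, for a function $g$ on $A$, the value $g^\top\Pi_AQ_A^{-1}\Pi_Ag$ is the minimum of (5) over all extensions of $g$ to $V$.

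The term $\mathcal E$ alone is minimized by the harmonic extension, where it equals $g^\top\Pi_A(I-P_A)g$. The matrix $\Pi_AP_A$ is symmetric, by path reversal. It follows that
$$\Theta=\Pi_AQ_A^{-1}\Pi_A-\tfrac12\Pi_A(I-P_A)$$
is positive semidefinite. The harmonic extension of the indicator of $u$ takes values in $[0,1]$, and inserting it in (5) gives $\Theta(u,u)\le1/L$. Every entry of $\Theta$ is therefore at most $1/L$ in absolute value.

Both claims now follow from $1/\pi_u\le2H$ and $\mu_A(u,v)=\pi_uP_A(u,v)/\max(\pi_u,\pi_v)$. ∎

## 5 The Inverse Tally Approach

### 5.1 An Elimination Algorithm

The algorithm receives the observations, $p$, and an error probability $\delta\in(0,1/2]$. For a large absolute constant $C_0$, it sets
$$R=\lceil\log_2n\rceil,\quad J=\lceil8\log(n^3/\delta)\rceil,\quad B=\lceil C_0/p^2\rceil,\quad k=\lceil16/p\rceil,\quad L=\Big\lfloor\frac T{RJB}\Big\rfloor.$$
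If $L=0$ it returns the empty graph. Otherwise it proceeds as follows.

1. Divide the first $RJBL$ observations into $R$ consecutive rounds. Each round has $J$ batches, and each batch has $B$ disjoint windows of length $L$.
2. For each batch, compute the average tally $\hat Q$ and the empirical visit frequencies $\hat\pi$.
3. Give each vertex $v$ the candidate list $V\setminus\{v\}$.
4. In each round, split the current list of each $v$ into as few groups of size at most $k$ as possible, by a fixed rule. For a candidate $u$, let $A$ be its group together with $v$. A batch of this round *votes for* $u$ if $\hat Q_A$ is invertible and
$$-2\min(\hat\pi_u,\hat\pi_v)\,\hat Q_A^{-1}(u,v)\ge p/2.$$
At the end of the round, keep the candidates with more than $J/2$ votes.
5. Join each $v$ to the candidates that survive the last round.

Neither $N$ nor $H$ is used. The windows are simply made as long as the data allow.

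### 5.2 Correctness of the Algorithm

**Lemma 6** *Suppose $L\ge C_0N^2H/p^2$. Condition on the history before a batch, and fix distinct $u,v\in A$ with $|A|\le k+1$. If $\mu_A(u,v)\ge p$, the batch votes for $u$ with probability at least $3/4$. If $\mu_A(u,v)\le p/4$, it does so with probability at most $1/4$.*

*Proof.* We have $\beta\le p/\sqrt{C_0}$ and $|A|\le18/p$. For the $i$th window of the batch, let $\tilde W_i=Q_A^{-1/2}(W_i)_AQ_A^{-1/2}$. Put $\Delta=B^{-1}\sum_i\tilde W_i-I$.

Write $\Delta=\Delta_1+\Delta_2$, where $\Delta_1$ is obtained by replacing each $\tilde W_i$ by its expectation given the history before its window. Lemma 4, applied to functions supported on $A$, gives $\|\Delta_1\|\le5\beta$.

The matrix $\Delta_2$ is an average of martingale differences. For unit vectors $x,y$, positive semidefiniteness gives $(x^\top\tilde W_iy)^2\le(x^\top\tilde W_ix)(y^\top\tilde W_iy)$. By Lemma 4 and Cauchy–Schwarz, this has mean at most $C$. Thus $\mathbb E(x^\top\Delta_2y)^2\le C/B$. Summing over coordinate vectors, we also get
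$$\mathbb E|\Delta_2x|^2\le C|A|/B,\qquad\mathbb E\|\Delta_2\|_F^2\le C|A|^2/B.$$

Take $x$ and $y$ to be the unit vectors along $Q_A^{-1/2}e_u$ and $Q_A^{-1/2}e_v$. By Markov's inequality, with probability at least $0.9$,
$$\|\Delta\|\le\frac C{\sqrt{C_0}}\le\frac12,\qquad|x^\top\Delta y|\le\frac{Cp}{\sqrt{C_0}},\qquad|\Delta x|^2,\ |\Delta y|^2\le\frac{Cp}{C_0}.$$
On this event $\hat Q_A$ is invertible. Use the identity $(I+\Delta)^{-1}-I=-\Delta+\Delta(I+\Delta)^{-1}\Delta$, together with the bound $|Q_A^{-1/2}e_u|^2\le3/\pi_u$ from Lemma 5. We obtain
$$\sqrt{\pi_u\pi_v}\,\big|\hat Q_A^{-1}(u,v)-Q_A^{-1}(u,v)\big|\le3\big(|x^\top\Delta y|+2|\Delta x||\Delta y|\big)\le\frac{Cp}{\sqrt{C_0}}.$$
For large $C_0$, Lemma 5 now shows that $-2\min(\pi_u,\pi_v)\hat Q_A^{-1}(u,v)$ is within $p/10$ of $\mu_A(u,v)$.

It remains to replace $\pi$ by $\hat\pi$. Apply Lemma 3 to the whole batch, with $f$ the indicator of $v$. By (1) and (2), we have $\operatorname{osc}h\le H\pi_v$ and
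$$\pi(\sigma^2)\le2\mathcal E(h)=2\pi_vh(v)\le2H\pi_v^2.$$
The martingale term therefore has variance at most $4BLH\pi_v^2$, and $|b|\le NH\pi_v$. Hence $\mathbb E(\hat\pi_v/\pi_v-1)^2\le9\beta^2$, and the same holds for $u$.

For large $C_0$, both ratios $\hat\pi/\pi$ lie in $[0.9,1.1]$ with probability at least $0.9$. On the two events together, the tested quantity is at least $0.81p$ if $\mu_A(u,v)\ge p$, and at most $0.385p$ if $\mu_A(u,v)\le p/4$. ∎

We can now state the main result.

**Theorem 2** *Under Assumptions 1–3, for every $N$, all initial positions and every schedule, the algorithm returns $G_c$ with probability at least $1-\delta$ whenever*
$$T\ \ge\ C\,\frac{N^2H}{p^4}\,\log n\,\log\frac n\delta.$$
*Its running time is polynomial in $n$ and $T$. If it is run with $T^{-1/5}$ in place of $p$ and with $\delta=T^{-2}$, it needs no parameter of the problem, and almost surely it returns $G_c$ for all sufficiently large $T$.*

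*Proof.* The bound on $T$ ensures that $L\ge C_0N^2H/p^2$. The groups of a round are determined by earlier rounds, so Lemma 6 applies to each of its batches. By Azuma–Hoeffding, a candidate with $\mu_A\ge p$ is dropped with probability at most $e^{-J/8}\le\delta/n^3$. The same bound holds for keeping a candidate with $\mu_A\le p/4$. There are at most $Rn^2\le n^3$ decisions, so with probability at least $1-\delta$ neither error ever occurs. We assume this.

By (a), no true neighbour is dropped. By (b), a list of length $q>k$ shrinks in one round to length at most $\lceil q/k\rceil\cdot4/p\le q/2$. At the start of the last round, each list is therefore a single group containing every true neighbour. By (c), that round removes all other candidates.

When $L\ge1$, the work consists of counting and of inverting polynomially many rational matrices of order at most $n$. Finally, with the substituted parameters, $T^{-1/5}\le p$ and the required bound on $T$ both hold for all large $T$. The last claim follows from the Borel–Cantelli lemma. ∎

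On the six-sensor network of Theorem 1, $O(N^2)$ observations thus suffice for any fixed error probability, while the smallest graph needs $e^{\Omega(N)}$.

## 6 Impact of the Schedule on the Number of Observations

We now show that the rate $N^2H/p^4$ is necessary. We build two networks in which waiting agents serve as a reserve, and a schedule spends this reserve to make one network imitate the other. In this section $p$ is smaller than an absolute constant, $H\ge50$ and $N\ge p^{-3}$.

### 6.1 Two Networks

Choose $\ell\ge1$ with $25\cdot2^\ell\le H<50\cdot2^\ell$. The vertices are a *rim* $\mathbb Z_5$, a *hub* $z_0$ and a path $z_1,\dots,z_\ell$. Each rim vertex is joined to the hub with weight 1, and the edge $z_{i-1}z_i$ has weight $5\cdot2^{i-1}$. In network $\theta\in\{0,1\}$, the weights within the rim form a symmetric stochastic matrix $\Gamma_\theta$, whose nonzero entries are
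$$\Gamma_0(u,u\pm1)=\tfrac12,\qquad\Gamma_1(u,u\pm1)=\tfrac12-2p,\qquad\Gamma_1(u,u\pm2)=2p.$$
The two graphs differ, and all nonzero transition probabilities are at least $p$. The weighted degrees sum to $10\cdot2^\ell+5$, and all effective resistances are at most 2. By the commute time identity [14], all expected hitting times are at most $H$.

A *trip* moves one agent from a rim vertex until it is next on the rim. With probability $1/2$ the trip is a single *direct* step. Otherwise it passes through the hub and ends at a uniform rim vertex. Its *record* consists of its type and its final vertex, so there are ten possible records. The part of a hub trip spent off the rim is independent of both endpoints, and has the same law in both networks.

Trip lengths are independent and identically distributed. Their mean is $1/\pi(\text{rim})\ge H/50$, by the return time formula. Their second moment is at most $CH^2$, since an unfinished trip ends within $2H$ further steps with probability at least $1/2$.

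Let $\mathcal Z$ be the space of vectors in $\mathbb R^5$ with sum zero. On $\mathcal Z$, the eigenvalues of $\Gamma_0$ are $\cos(2\pi/5)$ and $\cos(4\pi/5)$. For small $p$, the operators
$$\Lambda_\theta=\Gamma_\theta^{-1}-I/2$$
on $\mathcal Z$ are therefore defined, with $\|\Lambda_\theta\|\le3$ and $\|\Lambda_\theta^{-1}\|\le1$. Changing $\theta$ changes $\Gamma_\theta^{-1}$ and $\Lambda_\theta^{-1}$ by at most $Cp$.

Let $r,s\in\mathcal Z$ have norm at most $p$. A trip with *control* $r$ starts at a vertex drawn from $w_\theta=\frac15\mathbf 1+\Gamma_\theta^{-1}r$. The law of its record is the same in both networks:
$$\Pr(\text{direct},v)=\tfrac12\big(\tfrac15+r(v)\big),\qquad\Pr(\text{hub},v)=\tfrac1{10}.$$
The *increment* of a trip from $u$ to $v$ is $\Lambda_\theta^{-1}(e_v-e_u)$. Its mean is $\Lambda_\theta^{-1}(r/2-\Gamma_\theta^{-1}r)=-r$.

A *virtual trip* with controls $(r,s)$ is distributed as a trip in network 0 with control $r$, with one change. Given a hub record, its start is drawn from $w_0-2\Lambda_0s$. The law of the record is unchanged, and the mean increment becomes $-r+s$.

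For small $p$, all entries of $w_\theta$ and $w_0-2\Lambda_0s$ are at least $1/10$. Since relative entropy is at most the $\chi^2$ divergence, the laws of the pair (start, record) satisfy
$$\mathrm{KL}(\text{virtual trip}\,\|\,\text{trip in network 0})\le C|s|^2.\tag{6}$$

### 6.2 Coupling a Block of Trips

We use Theorem 1.1 of [13]. For $q$ independent, identically distributed, centred vectors in $\mathbb R^d$ of norm at most $\alpha$, it couples their sum with a centred Gaussian of the same covariance, with root mean square distance at most $5\sqrt d\,\alpha(1+\log q)$.

**Lemma 7** *Let $K\ge2$. One can couple $K$ independent trips in network 1 with control $r$ and $K$ independent virtual trips with controls $(r,s)$, so that the records agree and the sums $S,S'$ of their increments satisfy*
$$S-S'=-Ks+\eta+\rho.$$
*Here $\eta$ and $\rho$ are centred, $\mathbb E|\rho|^2\le C\log^2K$, and $\mathbb Ee^{\lambda\cdot\eta}\le e^{Cp^2K|\lambda|^2}$ for all $\lambda\in\mathcal Z$.*

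*Proof.* Draw the common records and condition on them. Let $a,\Sigma$ and $a',\Sigma'$ be the conditional means and covariances of $S$ and $S'$. In each system the increments are now independent and bounded, and those with the same record are identically distributed.

Apply [13] to each of the ten records and add the results. This couples $S-a$ with $\Sigma^{1/2}Z$, where $Z$ is a standard Gaussian on $\mathcal Z$, with mean square error at most $C\log^2K$. Do the same for $S'$, and glue the two couplings along $Z$. Then draw the individual starts in each system from their conditional law given the records and the sum. We obtain
$$S-S'=a-a'+\Phi Z+\rho_0,\qquad\Phi=\Sigma^{1/2}-\Sigma'^{1/2},$$
where $\rho_0$ is centred and $\mathbb E|\rho_0|^2\le C\log^2K$.

Given a direct record ending at $v$, the two laws of the start are $w_\theta(u)\Gamma_\theta(u,v)/(\frac15+r(v))$ for $\theta=1,0$. Given a hub record, they are $w_1$ and $w_0-2\Lambda_0s$. In both cases they differ by at most $Cp$. So do the conditional means and covariances of the two increments. Hence $\|\Sigma-\Sigma'\|_F\le CpK$. Moreover, as a function of the records, $a-a'$ is a sum of $K$ independent vectors of norm at most $Cp$, and its mean is $-Ks$.

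Let $\mathcal G$ be the event that at least $K/4$ records are hub records. It fails with probability at most $e^{-K/8}$. Each hub record contributes at least $I/90$ to both covariances, because every start has probability at least $1/10$ and $\|\Lambda_\theta\|\le3$. Take the Frobenius inner product of $\Phi$ with
$$\Sigma-\Sigma'=\Sigma^{1/2}\Phi+\Phi\,\Sigma'^{1/2}.$$
On $\mathcal G$ this gives $2\sqrt{K/360}\,\|\Phi\|_F\le\|\Sigma-\Sigma'\|_F$, so $\|\Phi\|_F\le Cp\sqrt K$. In every case $\|\Phi\|_F^2\le CK$.

Now set $\eta=a-a'+Ks+\mathbf 1_{\mathcal G}\Phi Z$ and $\rho=\rho_0+\mathbf 1_{\mathcal G^c}\Phi Z$. The bound on $\rho$ is immediate. The bound on $\eta$ follows by integrating over $Z$ and then applying Hoeffding's lemma to $a-a'$. ∎

### 6.3 The Lower Bound

**Theorem 3** *There are absolute constants $c,p_0>0$ with the following property. For $p\le p_0$, $H\ge50$ and $N\ge p^{-3}$, the two networks above have initial positions and schedules for $N$ agents under which the laws of $o_1,\dots,o_T$ are within total variation distance $1/3$ whenever*
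$$T\ \le\ c\,\frac{N^2H}{p^4\log(1/p)}.$$
*Every algorithm then errs with probability at least $1/3$ on one of them, even if it knows $N$, both networks and both schedules.*

*Proof.* Place at least $\lfloor N/5\rfloor$ agents on each rim vertex. Both schedules run $m$ blocks of $K$ trips, where
$$m=\lfloor c_1p^{-4}\rfloor,\qquad K=\lfloor c_2N^2/\log(1/p)\rfloor.$$
The small constants $c_1,c_2$ are chosen below, and $p_0$ is chosen last. In particular, we may assume $N/K\le p$ and $\log^2K\le p^2K$. For the moment we allow trips from empty vertices, so that occupancies may become negative.

*The schedules.* In network 0, let $X_j$ be the sum of the increments in the first $j$ blocks. The next block uses the control $r_j=X_j/K$ if $|X_j|\le N$, and $r_j=0$ otherwise.

In network 1, the schedule also keeps virtual trips. After each block, it draws them privately from their conditional law given the real trips, under the coupling of Lemma 7. This uses no knowledge of future moves. Here $X_j$ denotes the sum of the *virtual* increments, and $r_j$ is given by the same rule as before.

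Let $D_j$ be the sum of the real increments in the first $j$ blocks, minus $X_j$. The second control is $s_j=p^2D_j/K$ as long as $|D_0|,\dots,|D_j|\le N$, and zero afterwards. By Lemma 7,
$$D_{j+1}=D_j-Ks_j+\eta_j+\rho_j,$$
and the bounds of that lemma hold conditionally on earlier blocks. Define
$$\tilde D_j=\sum_{i<j}(1-p^2)^{j-1-i}(\eta_i+\rho_i).$$
Then $D_j=\tilde D_j$ up to and including the first $j$ with $|D_j|>N$. Thus $|s_j|\le p^2|\tilde D_j|/K$ always. Orthogonality of martingale differences gives
$$\mathbb E|\tilde D_j|^2\le C(p^2K+\log^2K)/p^2\le CK.$$

*The observations are close.* Compare the sequence of virtual starts and records in network 1 with the sequence of real starts and records in network 0. The control $r_j$ is the same function of the past of each sequence. By (6), the chain rule and convexity of relative entropy, the relative entropy of the first sequence with respect to the second is at most
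$$\sum_{j<m}CK\,\mathbb E|s_j|^2\le Cmp^4\le\tfrac1{50},$$
for small $c_1$. By Pinsker's inequality, the total variation distance is at most $1/10$. The observations are obtained from the records by the same random procedure in both networks, so this bound holds for them too.

*The reserve lasts.* Let $\gamma=1/120$. We exclude three events.

1. Within some block, a centred partial sum of real or virtual increments has norm above $\gamma N$. By Hoeffding's maximal inequality, this has probability at most $Cm\,e^{-N^2/(CK)}$.
2. The part of some $\tilde D_j$ formed from the $\eta_i$ has norm above $\gamma N/2$. Its moment generating function is at most $e^{CK|\lambda|^2}$, so the same bound applies.
3. The part of some $\tilde D_j$ formed from the $\rho_i$ has norm above $\gamma N/2$. By summation by parts, this part has norm at most $2\max_{i<m}|\rho_0+\dots+\rho_i|$. Doob's inequality bounds the probability by $Cm\log^2K/N^2$.

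For small $c_2$, the first two probabilities are at most $Cp$. So is the third, since $N\ge p^{-3}$ and $K\le N^2$.

Outside these events, $|D_j|\le\gamma N$ and $|Ks_j|\le\gamma N$ for all $j$. If $|X_j|\le N$, then $X_{j+1}$ is $Ks_j$ plus a centred block sum. By induction, $|X_j|\le2\gamma N$. After $i$ further trips, with $0\le i\le K$, the sum of all real increments is
$$(1-i/K)X_j+D_j+\text{a centred partial sum},$$
which has norm at most $4\gamma N$. The same argument applies in network 0, with $D_j=s_j=0$.

The change in the occupancy vector is $\Lambda_\theta$ times this sum, so it has norm at most $12\gamma N=N/10$. No trip is therefore requested from an empty vertex. The actual schedules follow the description above until such a request occurs or the blocks end, and then move arbitrary agents. Each departs from the description with probability at most $Cp$.

*The trips last long enough.* By Chebyshev's inequality, the $mK$ trips produce at least $mKH/100$ observations, except with probability $C/(mK)\le Cp$. For $T\le mKH/100$, the two laws are thus within $1/10+Cp\le1/3$ of each other. Substituting the values of $m$ and $K$ gives the stated range of $T$. The two error probabilities of any algorithm then sum to at least $2/3$. ∎

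## 7 Conclusion

We have turned the limiting guarantee of [1] into a finite one. When the agents share a reversible walk, a connected undirected topology can be found in polynomial time under any adaptive schedule, without a bound on the number of agents. In the range of Theorem 3, the worst-case number of observations is $N^2H/p^4$ up to logarithmic factors. The smallest consistent graph can require a number exponential in $N$.

Several questions remain open. Our lower bound uses weighted graphs, adaptive schedules and $N\ge p^{-3}$, so better rates may hold for equal weights, benign schedules or few agents. Theorem 2 does not cover agents that follow different walks, for which we have only the eventual guarantee of Theorem 1. It would also be useful to know which graphs with one-way edges can be identified under every schedule.
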